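# THE WORST-CASE COST OF A CONSTANT FORCING TERM IN THE INEXACT LEVENBERG-MARQUARDT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Levenberg-Marquardt method of Wright and Holt stops LSQR once the residual of the normal equations has fallen by a factor $\eta$. Its asymptotic cost in exact arithmetic is determined for problems on which the Jacobian at the solution has full rank and condition number at most $\kappa$, and the exact Gauss-Newton method has convergence factor at most $\sigma$. For $\kappa\ge16$, $0<\sigma\le1/5$ and constant $0<\eta\le1/2$, the worst-case number of LSQR iterations per digit is, up to absolute constant factors,

$$\kappa\Big(1+\sigma\eta\kappa+\frac{\log(\kappa/\eta)}{\log(1/\sigma)}\Big).$$

The worst-case number of Jacobian evaluations per digit has order $(\sigma\eta\kappa)^2$ when $\sigma\eta\kappa\ge60$. So for fixed $\sigma$ and $\eta$, however small, the cost can grow like $\kappa^2$, as it does for steepest descent. This happens from an open set of starting points on problems with three variables.

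If also $\sigma\ge1/\kappa$, no forcing sequence has a worst-case LSQR count of order below $\kappa\log\kappa/\log(1/\sigma)$. A sequence which uses neither $\kappa$ nor $\sigma$ attains this order.

## 1. Introduction

Wright and Holt [17] proposed solving large nonlinear least squares problems by Levenberg-Marquardt steps computed inexactly with LSQR [14]. A forcing sequence $\{\eta_k\}$ controls the accuracy of the steps. They proved a global convergence result for forcing sequences bounded away from 1, and quadratic convergence, under a suitable sequence, for full-rank problems with zero residual. They proved no rate for nonzero residuals. In each of their five tests, including one with a large residual, the choice $\eta_k\equiv\frac12$ took fewer LSQR iterations than a sequence tending to zero. We ask how far this observation can be turned into a theorem.

There is a natural guess. A constant forcing term $\eta$ gives Newton's method an asymptotic convergence factor of at most $\eta$, whatever the conditioning (Dembo, Eisenstat and Steihaug [5]). The exact Gauss-Newton method has a factor $\sigma$ which measures the curvature of the residual and is unaffected by linear changes of variable (see Ramsin and Wedin [15]). One might expect the inexact method to have a factor near $\eta+\sigma$. It would then need about $\kappa$ LSQR iterations per digit, where $\kappa$ is the condition number of the Jacobian. That is the optimal order for linear systems, even among randomized methods (Dereziński, Epperly and Meyer [6]).

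We show that the guess is false, and find the correct order. The deciding quantity is the product $\sigma\eta\kappa$. When it is large, the second-order term omitted from the model can restore, after every step, a gradient component which is large in norm but has little effect on the sum of squares. LSQR passes the test by removing this component, and stops before it has made much progress on the rest.

The closest earlier work gives sufficient conditions for convergence. Those of Gratton, Lawless and Nichols [11] for the truncated Gauss-Newton method require $\|S(J^TJ)^{-1}\|<1$, where $S$ is the omitted term. In our setting this norm can be as large as $\sigma\kappa$. Ferreira, Gonçalves and Oliveira [8] bound the product of the forcing term and a condition number, which is $\kappa^2$ in the absence of preconditioning. Local rates for Levenberg-Marquardt methods at nonzero residuals are given in [2, 3], and lower complexity bounds for Gauss-Newton methods in [18]. We know of no earlier matching upper and lower bounds for the cost of the residual test.

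Several ideas are borrowed. Our slow orbits have period two, like those of Akaike [1] and Forsythe [10] for steepest descent and restarted conjugate gradients. Prescribing conjugate gradient residuals goes back to Hestenes and Stiefel [13], and the amount by which Galerkin residuals can exceed minimal ones is studied by Chen and Meurant [4]. The waste caused by too small a forcing term is the oversolving of Eisenstat and Walker [7]. Geometrically decreasing tolerances are familiar from other inexact methods, for example [16].

Section 2 describes the algorithm and the measures of cost. Upper bounds are proved in Section 3. Section 4 constructs matching examples and states the main results, Theorems 10 and 11. Section 5 shows that the slow behaviour can be stable, and that a weaker form of it survives when LSQR is replaced by LSMR.

## 2. Outline of the algorithm

### 2.1 Statement of the problem

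We minimise $F(x)=\|f(x)\|^2$, where $f:\mathbf R^n\to\mathbf R^m$ has Jacobian $J$. Write $h=J^Tf$ for half the gradient. Unmarked norms are 2-norms, $\|w\|_M^2=w^TMw$, logarithms are natural, and $e_i$ is the $i$th unit vector.

Let $x^*$ be a stationary point near which $f$ is twice continuously differentiable, and put

$$A=J(x^*)^TJ(x^*),\qquad S=\sum_{l=1}^m f_l(x^*)\nabla^2f_l(x^*).$$

The Hessian of $F$ at $x^*$ is $2(A+S)$. The class $\mathcal P(\kappa,\sigma)$ consists of the problems, of any dimensions, for which $J(x^*)$ has full column rank and condition number at most $\kappa$, and

$$\|A^{-1/2}SA^{-1/2}\|\le\sigma. \tag{2.1}$$

The left side of (2.1) is the spectral radius of $A^{-1}S$, which is the asymptotic factor of the exact Gauss-Newton method. Throughout the paper

$$\kappa\ge16,\qquad 0<\sigma\le\tfrac15,\qquad \ell=\log(1/\sigma).$$

### 2.2 The inexact Levenberg-Marquardt algorithm

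The method of [17] starts from $x_0$ with $\lambda=0$. At $x_k$ it proceeds as follows.

1. Select $\eta_k\in(0,1)$ and put $\tau_k=\eta_k\|h_k\|$, where $h_k=h(x_k)$.
2. Apply LSQR, started at zero, to $\min\|Jy+f\|^2+\lambda^2\|y\|^2$. Let $y$ be the first iterate with $\|(J^TJ+\lambda^2I)y+h_k\|\le\tau_k$.
3. Form
$$\rho=\frac{F(x_k)-F(x_k+y)}{F(x_k)-\|f+Jy\|^2-\lambda^2\|y\|^2}.$$
If $\rho<\pi_1$, replace $\lambda$ by $E\lambda$ (by $\lambda_{\min}$ if it was zero) and return to 2.
4. Put $x_{k+1}=x_k+y$. If $\rho>\pi_2$, replace $\lambda$ by $D\lambda$. A value below $\lambda_{\min}$ is replaced by zero.

We assume $0<D<1<E$, $\lambda_{\min}>0$ and $0<\pi_1<\pi_2\le\frac34$, which includes the values used in [17]. Arithmetic is exact. Three forcing sequences will be considered:

(a) $\eta_k\equiv\eta$, where $0<\eta\le\frac12$;

(b) the second sequence of [17], which is $\eta_k=\min\{\frac12,k^{-1},\|h_k\|\}$ when $\lambda=0$;

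(c) $\eta_k=\min\{\frac12,\,2^{-k}\|h_0\|/\|h_k\|\}$.

For sequence (a) we write

$$\omega=\sigma\eta\kappa .$$

We use the following standard facts [12, 13, 14]. Let $M=J^TJ+\lambda^2I$ be positive definite, and let $\mathcal K_j=\operatorname{span}\{h,Mh,\dots,M^{j-1}h\}$. The $j$th LSQR iterate and its residual are determined by

$$y^{(j)}\in\mathcal K_j,\qquad t^{(j)}=My^{(j)}+h\perp\mathcal K_j. \tag{2.2}$$

This iterate minimises $\|My+h\|_{M^{-1}}$ over $\mathcal K_j$, and the minimum decreases strictly with $j$ until it is zero. If $M$ has condition number at most $c^2$, the Chebyshev bound gives

$$\|t^{(j)}\|_{M^{-1}}\le\|h\|_{M^{-1}}/\cosh(2j/c). \tag{2.3}$$

Finally, $t^{(j)}=\prod_{i=1}^j(I-M/\vartheta_i^{(j)})\,h$, where the $\vartheta_i^{(j)}$ are the Ritz values. While $t^{(j)}\ne0$ these exceed the smallest eigenvalue of $M$, and Ritz values of consecutive orders interlace.

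### 2.3 Measures of cost

A *run* is an infinite sequence of iterates, distinct from $x^*$, which converges to $x^*$. Let $\Phi_k=F(x_k)-F(x^*)$, and let $\nu_k$ be the number of LSQR iterations performed at $x_k$. Define

$$N=\limsup_{k\to\infty}\frac{k}{\log(1/\Phi_k)},\qquad W=\limsup_{k\to\infty}\frac{\nu_0+\dots+\nu_{k-1}}{\log(1/\Phi_k)}.$$

These are the numbers of Jacobian evaluations and of LSQR iterations needed to reduce $\Phi$ by a factor $e$. For sequence (a), let $N^*$ and $W^*$ be their suprema over all runs on problems in $\mathcal P(\kappa,\sigma)$.

## 3. Convergence properties

Fix a problem in $\mathcal P(\kappa,\sigma)$. Multiplying $f$, $\lambda$ and $\lambda_{\min}$ by a common factor does not change the iterates produced by a given sequence $\{\eta_k\}$. We may therefore assume that the spectrum of $A$ lies in $[1,\kappa^2]$.

Let $A_k=J(x_k)^TJ(x_k)$. For a step $y_k$ with $\lambda=0$ and residual $t_k$, put

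$$a_k=\|h_k\|_{A_k^{-1}},\qquad d_k=\|y_k\|_{A_k},\qquad p_k=\|t_k\|_{A_k^{-1}},\qquad \Delta_k=\log(\Phi_k/\Phi_{k+1}).$$

Since $y_k^Tt_k=0$, we have $a_k^2=d_k^2+p_k^2$. The first lemma collects the estimates for a single step.

LEMMA 1. *There are arbitrarily small neighbourhoods $\Omega$ of $x^*$ with the following property. If $x_k\in\Omega\setminus\{x^*\}$, the first trial step has $\rho>\frac34$, and $x_{k+1}\in\Omega$. If moreover $\lambda=0$, then*

$$\tfrac{4}{5\kappa}\|w\|\le\|w\|_{A_k^{-1}}\le\tfrac54\|w\|\quad\text{for all }w, \tag{3.1}$$

$$\tfrac45a_k^2\le\Phi_k\le\tfrac43a_k^2,\qquad \Phi_k-\Phi_{k+1}\ge\tfrac34d_k^2, \tag{3.2}$$

$$\|h_{k+1}\|\le\|t_k\|+\tfrac54\sigma\kappa d_k,\qquad a_{k+1}\le\tfrac54(p_k+\sigma d_k), \tag{3.3}$$

$$\Delta_k\ge0.32\min\{\nu_k/\kappa,1\}^2. \tag{3.4}$$

PROOF. Terms written $o(1)$ tend to zero as $x_k\to x^*$, uniformly in $\lambda$ and in the number of LSQR iterations. By (2.2), the denominator of $\rho$ equals

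$$P=y^T(A_k+\lambda^2I)y=-h_k^Ty.$$

In particular $\|y\|=O(\|x_k-x^*\|)$. Taylor's theorem and (2.1) give

$$F(x_k)-F(x_k+y)=2P-y^T(A_k+S+o(1))y\ge(1-\sigma-o(1))P.$$

This proves $\rho>\frac34$ and the last part of (3.2). Since $F(x)-F(x^*)$ is comparable with $\|x-x^*\|^2$, we can take for $\Omega$ a sufficiently low level set of $F$ within a small ball about $x^*$.

Inequality (3.1) follows from $A_k\to A$. The first part of (3.2) follows from $\Phi_k=(1+o(1))h_k^T(A+S)^{-1}h_k$ and $\sigma\le\frac15$. For (3.3), use

$$h_{k+1}=t_k+(S+o(1))y_k,\qquad \kappa^{-1}\|Sy_k\|\le\|Sy_k\|_{A^{-1}}\le\sigma\|y_k\|_A.$$

By (3.1), the bound (2.3) applies with $c=2\kappa$. Hence $d_k\ge a_k\tanh(\nu_k/\kappa)$, and

$$\Delta_k\ge1-\Phi_{k+1}/\Phi_k\ge\tfrac9{16}\tanh^2(\nu_k/\kappa).$$

Concavity of $\tanh$ on $[0,\infty)$ now gives (3.4). □

Thus once the iterates enter $\Omega$, the damping becomes zero after finitely many steps and stays zero, and the iterates converge to $x^*$. In the rest of this section $k$ is large enough for (3.1)–(3.4) to hold.

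By (3.3), the gradient can only be kept large by steps which reduce $F$. The next lemma turns this into a rate.

LEMMA 2. *Every run with sequence* (a) *has $N\le6+32\omega^2$.*

PROOF. Multiplying the first part of (3.3) by $\eta$ gives $\tau_{k+1}\le\frac12\tau_k+\frac54\omega d_k$. Therefore

$$\tau_{k+1}^2\le\tfrac12\tau_k^2+4\omega^2d_k^2.$$

Also $\Phi_k\le\frac43(d_k^2+p_k^2)\le3(d_k^2+\tau_k^2)$ by (3.1) and (3.2). Put

$$V_k=\tfrac43(1+8\omega^2)\Phi_k+2\tau_k^2.$$

Using (3.2) once more,

$$V_k-V_{k+1}\ge d_k^2+\tau_k^2\ge V_k/(6+32\omega^2).$$

Hence $\Phi_k\le V_k=O(\exp(-k/(6+32\omega^2)))$. □

We now pass from outer to inner iterations.

LEMMA 3. *Suppose that a run satisfies $a_k\le\Gamma\tau_k$ for all large $k$, where $\Gamma\ge1$. Then*

$$W\le\kappa\big(2\sqrt N+6+6\ell^{-1}\log(3\Gamma\kappa)\big).$$

PROOF. Put $z_k=\nu_k/\kappa$ and $Z=\log(3\Gamma\kappa)$. Iterate number $\nu_k-1$ fails the test, so (2.3) and (3.1) give

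$$\tau_k<\tfrac52\kappa\,e^{-(\nu_k-1)/\kappa}a_k.$$

As $\kappa\ge16$, it follows that $z_k\le Z$.

If $z_k\le1$, then $z_k\le2\sqrt{\Delta_k}$ by (3.4). Suppose that $z_k>1$. By (2.3) and (3.3), $a_{k+1}\le\frac54(2e^{-z_k}+\sigma)a_k$. Then (3.2) gives

$$\Phi_{k+1}\le24\exp(-2\min\{z_k,\ell\})\,\Phi_k.$$

Since $\Delta_k\ge0.32$, we obtain $2\min\{z_k,\ell\}\le\Delta_k+\log24\le11\Delta_k$. Moreover $z_k\le(1+Z/\ell)\min\{z_k,\ell\}$. So in both cases

$$z_k\le2\sqrt{\Delta_k}+6(1+Z/\ell)\Delta_k.$$

Sum this inequality from a fixed large index up to $k-1$. The $\Delta_i$ sum to $\log(1/\Phi_k)+O(1)$, and $\sum\sqrt{\Delta_i}\le(k\sum\Delta_i)^{1/2}$. The result follows. □

THEOREM 4. *On a problem in $\mathcal P(\kappa,\sigma)$, every run with sequence* (a) *satisfies*

$$N\le6+32\omega^2,\qquad W\le12\kappa\big(1+\omega+\ell^{-1}\log(\kappa/\eta)\big).$$

*Every run with sequence* (c) *satisfies*

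$$N\le1/\log4,\qquad W\le\kappa\big(8+14\ell^{-1}\log\kappa\big).$$

PROOF. For (a), apply Lemmas 2 and 3. By (3.1) we may take $\Gamma=5/(4\eta)$, and then $\log(3\Gamma\kappa)\le2\log(\kappa/\eta)$.

For (c), inequalities (3.1) and (3.3) give $a_{k+1}\le2\tau_k+\frac14a_k$. The numbers $u_k=2^ka_k/\|h_0\|$ therefore satisfy $u_{k+1}\le4+\frac12u_k$, so eventually $u_k\le9$. Hence $\Phi_k=O(4^{-k})$, which bounds $N$. Since also $a_k\le\frac54\|h_k\|$, Lemma 3 applies with $\Gamma=9$. Finally $\log(27\kappa)\le2.2\log\kappa$. □

A full-rank problem with zero residual has $S=0$, so $\sigma$ may be taken arbitrarily small. Theorem 4 then gives $N\le6$ and $W\le12\kappa$ for sequence (a). On such problems a constant forcing term loses nothing in order.

## 4. The nonzero-residual problem

### 4.1 Problems with prescribed $A$ and $S$

We first show that the linearised iteration can be realised exactly, with no higher-order terms.

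LEMMA 5. *Let $A$ be symmetric positive definite with condition number at most $\kappa^2$, and let $S$ be symmetric and satisfy* (2.1). *There is a problem in $\mathcal P(\kappa,\sigma)$, analytic near $x^*=0$, on which*

$$J(x)^TJ(x)=A,\qquad F(x)=n+x^T(A+S)x$$

*for all small $x$. From any sufficiently small $x_0$ the algorithm keeps $\lambda=0$, and*

$$h_{k+1}=t_k+Sy_k,\qquad \Phi_k=h_k^T(A+S)^{-1}h_k. \tag{4.1}$$

PROOF. For $|s|\le\frac15$, define a plane curve near $u=0$ in polar coordinates by

$$r(u)^2=1+(1+s)u^2,\qquad \phi'(u)=\sqrt{1-r'(u)^2}\,/\,r(u),\qquad\phi(0)=0.$$

It is analytic and has unit speed. Write $A^{-1/2}SA^{-1/2}=U\operatorname{diag}(s_i)U^T$ with $U$ orthogonal, and put $u=U^TA^{1/2}x$. Let $f(x)\in\mathbf R^{2n}$ list the points at arc length $u_i$ on the curves with parameters $s_i$.

Unit speed gives $J^TJ=A$, and $F=\sum(1+(1+s_i)u_i^2)$ has the stated form. Hence $h(x)=(A+S)x$. The remaining assertions follow from Lemma 1. □

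The direction of $h_0$ can be chosen freely, and for given $\eta_k$ the recurrence (4.1) is homogeneous. We therefore ignore the length of $h_0$ in the examples. The next lemma will supply $S$.

LEMMA 6. *Let $R$ be a symmetric orthogonal matrix commuting with $A$. Suppose that $Rw=-w$, that $y^-=\frac12(y-Ry)\neq0$, and that $\|w\|_{A^{-1}}\le\sigma\|y^-\|_A$. Then there is a symmetric $S$ which commutes with $R$, satisfies* (2.1), *and has $Sy=w$.*

PROOF. Both $A^{1/2}y^-$ and $A^{-1/2}w$ lie in the eigenspace $\{Rx=-x\}$. On this space let $\tilde S$ be a multiple of a symmetric orthogonal map, chosen to take the first vector to the second. A Householder reflection or the identity will serve, and $\|\tilde S\|\le\sigma$. Put $\tilde S=0$ on $\{Rx=x\}$, and take $S=A^{1/2}\tilde SA^{1/2}$. □

### 4.2 Stagnation under a constant forcing term

In the following example LSQR carries the gradient from one end of a chain to the other, hardly reducing it. One further variable holds a large gradient component. LSQR removes this component and $S$ restores it.

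EXAMPLE I. Let $60\le\xi\le\kappa/10$, and put

$$\nu=\lceil\kappa/\xi\rceil,\qquad \delta=\frac1{\kappa^2-1},\qquad b=\frac1{32\nu^2}.$$

Then $\nu\ge10$, $\delta\nu^2\le1.22/\xi^2$ and $\delta\le b$. Define $\psi\in\mathbf R^\nu$ by $\psi_1=\psi_\nu=1$ and $\psi_i=1/(2\sqrt\nu)$ otherwise. Define the symmetric tridiagonal matrix $B$ by

$$x^TBx=\sum_{i=1}^{\nu-1}c_i\Big(\frac{x_i}{\psi_i}-\frac{x_{i+1}}{\psi_{i+1}}\Big)^2,$$

where $c_1=c_{\nu-1}=b$ and the other $c_i$ equal $1/(32\nu)$.

The matrix $B$ is unreduced and commutes with reversal of the coordinates. We have $B\psi=0$, $\|\psi\|^2<\frac94$ and $B_{11}=b$. Bounding each squared difference by twice the sum of the squares shows that $0\preceq B\preceq\frac12I$.

Let $z=e_1-e_\nu$. Then

$$32\nu^2\le z^T(B+\delta I)^{-1}z\le96\nu^2. \tag{4.2}$$

The upper bound follows from $(z^Tx)^2\le(\sum c_i^{-1})\,x^TBx$ and $\sum c_i^{-1}\le96\nu^2$. For the lower bound, the middle term is at least $(z^Tz)^2/z^T(B+\delta I)z=2/(b+\delta)\ge1/b$.

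Put $C=(I-B)^{-1}$. Since $0\preceq C-I\preceq2B$,

$$I\preceq C\preceq2I,\qquad 1\le C_{11}=C_{\nu\nu}\le1+2b,\qquad |C_{1\nu}|\le2b. \tag{4.3}$$

For a parameter $\gamma\ge1$, let $\gamma'=-C_{1\nu}/\gamma$. In dimension $\nu+1$ define

$$A=\begin{bmatrix}B&0\\0&1\end{bmatrix}+\delta I,\qquad h=\begin{bmatrix}C^{1/2}e_1\\ \gamma\end{bmatrix},\qquad v=\begin{bmatrix}C^{1/2}e_\nu\\ \gamma'\end{bmatrix}.$$

The condition number of $A$ is $\kappa^2$. Let $R$ reverse the first $\nu$ coordinates and change the sign of the last. It commutes with $A$.

LEMMA 7. *For the data of Example I, the LSQR residual $t^{(\nu)}$ equals $\theta v$, where $\theta$ is continuous in $\gamma$ and*

$$0.925\le\theta<1,\qquad \log(1/\theta^2)\le600/\xi^2. \tag{4.4}$$

*If $X=\|h\|^2$ satisfies $3\le X\le1/(6b)$, then $\|t^{(j)}\|>\|t^{(\nu)}\|$ for $0\le j<\nu$.*

PROOF. The eigenvalues of $A$ are distinct, and $h$ has a nonzero component along each eigenvector. Hence $t^{(0)},\dots,t^{(\nu)}$ are nonzero and form an orthogonal basis. Put

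$$\bar h=((1+\delta)I-A)h=(C^{-1/2}e_1,\,0).$$

The space $\mathcal K_\nu$ is spanned by $h$ and the vectors $A^j\bar h$ with $j\le\nu-2$. Now $v^Th=0$ by the choice of $\gamma'$, and $v^TA^j\bar h=e_\nu^T(B+\delta I)^je_1=0$ for those $j$. So $t^{(\nu)}=\theta v$ for some $\theta$.

The vector $\hat\psi=(\psi,0)$ is an eigenvector of $A$ for its smallest eigenvalue $\delta$, and $\hat\psi^Th=\hat\psi^T\bar h=\hat\psi^Tv=1$. Let

$$\alpha_j=\hat\psi^Tt^{(j)}=\prod_{i=1}^j\big(1-\delta/\vartheta_i^{(j)}\big).$$

By interlacing, $1=\alpha_0>\alpha_1>\dots>\alpha_\nu=\theta>0$.

The iterate $y^{(\nu)}=A^{-1}(\theta v-h)$ is orthogonal to $v$. Using the reversal symmetry, (4.2) and (4.3), we find

$$(1-\theta)\,v^TA^{-1}v=v^TA^{-1}(v-h)=\tfrac12z^TC(B+\delta I)^{-1}z+\frac{\gamma'(\gamma'-\gamma)}{1+\delta}\le96\nu^2+1.$$

This identity shows that $\theta$ is continuous in $\gamma$. Also $v^TA^{-1}v\ge1/(\delta\|\psi\|^2)\ge4/(9\delta)$. Therefore $1-\theta\le217\delta\nu^2\le270/\xi^2$, and (4.4) follows from $\log(1/\theta)\le(1-\theta)/\theta$.

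For the last assertion put $r_j=t^{(j)}/\alpha_j$, so that $r_0=h$ and $r_\nu=v$. Since the $\alpha_j$ decrease, it is enough to show that $\|r_j\|>\|v\|$ for $j<\nu$. By (4.3),

$$1\le\|v\|^2\le1+3b, \tag{4.5}$$

which settles $j=0$.

The vector $r_1$ lies in the span of $h$ and $\bar h$, is orthogonal to $h$, and has $\hat\psi^Tr_1=1$. As $h^T\bar h=1$ and $\|\bar h\|^2=1-b$,

$$r_1=\frac{X\bar h-h}{X-1},\qquad \|r_1\|^2=\frac X{X-1}-\frac{bX^2}{(X-1)^2}.$$

Thus $\|r_1\|^2\ge1+X^{-1}-\frac94b>1+3b$. The same formula gives $\|r_0\|^{-2}+\|r_1\|^{-2}\ge1$.

Finally, expanding $\hat\psi$ in the orthogonal basis $\{r_j\}$ gives

$$\sum_{j=0}^\nu\|r_j\|^{-2}=\|\psi\|^2<\tfrac94.$$

For $2\le j<\nu$ it follows that $\|r_j\|^{-2}<\frac54-\|v\|^{-2}<\|v\|^{-2}$, by (4.5). □

LEMMA 8. *If $\omega\ge60$, there is a run with sequence* (a), *on a problem in $\mathcal P(\kappa,\sigma)$, for which $N\ge\omega^2/600$ and $W\ge\kappa\omega/600$.*

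PROOF. Take $\xi=\omega$ in Example I. This is allowed because $\sigma\eta\le\frac1{10}$, and it gives $\nu\ge1/(\sigma\eta)\ge5/\eta$.

Let $\gamma$ vary so that $X=C_{11}+\gamma^2$ covers $[3,2/\eta^2]$. Throughout this range $\gamma\ge1$ and $X\le1/(6b)$. By (4.4) and (4.5), the quantity $\theta^2\|v\|^2-\eta^2X$ is positive at the left endpoint and negative at the right. Fix $\gamma$ so that it vanishes. By Lemma 7, LSQR then stops after exactly $\nu$ iterations, with step $y=A^{-1}(\theta v-h)$.

Put

$$w=\theta Rh-\theta v=(0,\,-\theta(\gamma+\gamma')). \tag{4.6}$$

Then $Rw=-w$ and $\|w\|_{A^{-1}}^2\le4\gamma^2\le8/\eta^2$. The first $\nu$ coordinates of $y^-=\frac12(y-Ry)$ form the vector

$$-\tfrac12(1+\theta)(B+\delta I)^{-1}C^{1/2}z. \tag{4.7}$$

By (4.2) and (4.3), $\|y^-\|_A^2\ge8\nu^2\ge8/(\sigma\eta)^2$. Lemma 6 now provides $S$ with $Sy=w$, and Lemma 5 provides the problem.

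Start with $h_0=h$. By (4.1), $h_1=\theta v+w=\theta Rh_0$. Since $R$ is orthogonal and commutes with $A$ and $S$, the same step is repeated in reflected form. Hence, for all $k$,

$$h_k=\theta^kR^kh_0,\qquad \nu_k=\nu,\qquad \Phi_k=\theta^{2k}\Phi_0.$$

So $N=1/\log(1/\theta^2)$ and $W=\nu N$, and the bounds follow from (4.4). □

### 4.3 Long inner iterations

The other two terms in the bound for $W$ come from simpler examples. Let $A$ be an unreduced tridiagonal positive definite matrix of order $n$, and let $h=e_1$. Suppose that $\psi$ has no zero entry and that $A\psi$ is a multiple of $e_n$. Then

$$t^{(j)}=(\psi_1/\psi_{j+1})\,e_{j+1}\quad(0\le j<n),\qquad t^{(n)}=0. \tag{4.8}$$

Indeed, $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$. For $j<n$, therefore, $t^{(j)}$ is a multiple of $e_{j+1}$ and $\psi^Tt^{(j)}=\psi^Th$.

LEMMA 9. (i) *With sequence* (a), *some run on a problem in $\mathcal P(\kappa,\sigma)$ has $W\ge\kappa/5$.*

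(ii) *Let $0<\bar\eta\le1$. There is a problem in $\mathcal P(\kappa,\sigma)$, with starting points arbitrarily near $x^*$, such that every forcing sequence with $\eta_k\le\bar\eta$ and $\eta_k<1$ gives $h_k=(-\sigma)^kh_0$ and*

$$W\ge\frac{\kappa\log(\kappa/\bar\eta)}{64\,\ell}.$$

PROOF. (i) Put $q=(\kappa-1)/(\kappa+1)$, and let $\nu$ be the least integer with $q^\nu\le\eta$. Let $A$ be tridiagonal of order $\nu+1$ with off-diagonal entries $-1$. Its first and last diagonal entries are $q^{-1}$, and the others are $q+q^{-1}$. By Gershgorin's theorem its spectrum lies in $[(1-q)^2/q,\,(1+q)^2/q]$, so its condition number is at most $\kappa^2$.

Take $S=0$ and $h_0=e_1$. Formula (4.8) applies with $\psi_i=q^{-i}$. LSQR therefore stops after $\nu$ iterations, and $h_1=q^\nu e_{\nu+1}$. By symmetry the process repeats in the opposite direction. Hence $W=1/(2\log(1/q))\ge(\kappa-1)/4\ge\kappa/5$.

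(ii) Put $\chi=\kappa/4$, $q=1-1/\chi$ and $n=1+\lceil\frac12\chi\log(\sqrt\chi/\bar\eta)\rceil$. Let $A=L^TL$, where, with $x_{n+1}=0$,

$$(Lx)_1=x_1/\sqrt\chi-x_2,\qquad (Lx)_i=x_i-qx_{i+1}\quad(2\le i\le n).$$

The absolute row and column sums of $L$ are at most 2, so $\|L\|\le2$. If $u=Lx$, then $x_i=\sum_{j\ge i}q^{j-i}u_j$ for $i\ge2$, and $x_1=\sqrt\chi(u_1+x_2)$. Hence

$$\|x\|^2\le\big(\chi^2+\chi(1+\chi)\big)\|u\|^2\le4\chi^2\|u\|^2.$$

So $L$ has condition number at most $\kappa$.

Take $S=\sigma A$ and $h_0=e_1$. Formula (4.8) applies with $\psi=(\sqrt\chi,1,q^{-1},\dots,q^{2-n})$. Since $\log(1/q)\le2/\chi$,

$$\|t^{(j)}\|=\sqrt\chi\,q^{j-1}>\bar\eta\qquad(1\le j<n).$$

LSQR must therefore perform all $n$ iterations. Then $t_0=0$ and $h_1=\sigma Ay_0=-\sigma h_0$, and the same holds at every later step. Thus $W=n/(2\ell)$. As $\sqrt\chi\ge\kappa^{1/4}$, we have $n\ge\frac1{32}\kappa\log(\kappa/\bar\eta)$. □

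### 4.4 The worst-case cost

THEOREM 10. *Let $\kappa\ge16$, $0<\sigma\le\frac15$ and $0<\eta\le\frac12$, and put*

$$\Theta=\kappa\Big(1+\sigma\eta\kappa+\frac{\log(\kappa/\eta)}{\log(1/\sigma)}\Big).$$

*With the constant forcing term $\eta$, the worst-case cost over $\mathcal P(\kappa,\sigma)$ satisfies*

$$\Theta/700\le W^*\le12\,\Theta.$$

*If $\sigma\eta\kappa\ge60$, then also*

$$(\sigma\eta\kappa)^2/600\le N^*\le33(\sigma\eta\kappa)^2.$$

PROOF. The upper bounds are in Theorem 4, and the lower bound for $N^*$ is in Lemma 8. By Lemma 9, the first and third terms of $\Theta$ are at most $5W^*$ and $64W^*$. The second is at most $600W^*$, by Lemma 8 if $\omega\ge60$ and by Lemma 9(i) otherwise. □

THEOREM 11. *Let $\kappa\ge16$ and $1/\kappa\le\sigma\le\frac15$. There is a problem in $\mathcal P(\kappa,\sigma)$, with a starting point, on which every forcing sequence in $(0,1)$, however it is chosen, gives*

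$$W\ge\frac{\kappa\log\kappa}{64\log(1/\sigma)}.$$

*With sequence* (c), *every run on every problem in the class has $N<1$ and $W\le22\,\kappa\log\kappa/\log(1/\sigma)$. With sequence* (b), *$W$ is unbounded over the class.*

PROOF. The first assertion is Lemma 9(ii) with $\bar\eta=1$. The second follows from Theorem 4, since $\ell\le\log\kappa$. For the third, apply Lemma 9(ii) with a starting point such that $\|h_0\|\le\bar\eta$. By induction, sequence (b) has $\eta_k\le\|h_k\|\le\bar\eta$ for all $k$. Now let $\bar\eta\to0$. □

## 5. Discussion and further examples

### 5.1 A stable example in three variables

The orbit in Lemma 8 was tuned exactly. We now show that the order $\kappa^2$ does not depend on an exact choice of starting point.

EXAMPLE II. With positive parameters $\mu$, $s$ and $\beta$, let

$$f(x)=\Big(\kappa^{-1}x_1,\ \sqrt\mu\,x_2,\ x_3,\ 1+\mu\big(\tfrac12sx_2^2+\beta x_2x_3\big)\Big),\qquad x^*=0.$$

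THEOREM 12. *Fix $0<\sigma\le\frac15$ and $0<\eta\le\frac12$. There are positive $\mu,s,\beta,c$ such that, for all large $\kappa$, Example II belongs to $\mathcal P(\kappa,\sigma)$ and has the following property. From a nonempty open set of starting points, sequence* (a) *takes two LSQR iterations at every step and gives $N\ge c\kappa^2$.*

PROOF. Put $\delta=\kappa^{-2}$, $\zeta=\delta/\mu$ and $s=\sigma/2$. Then

$$A=\operatorname{diag}(\delta,\mu,1),\qquad SA^{-1}=\begin{bmatrix}0&0&0\\0&s&\beta\mu\\0&\beta&0\end{bmatrix},\qquad \|A^{-1/2}SA^{-1/2}\|\le s+\beta\sqrt\mu.$$

Consider first the recurrence (4.1) with two LSQR iterations, applied to $h=(1,u,v)$ where $u,v>0$. From (2.2),

$$t^{(1)}=h-\frac{h^Th}{h^TAh}Ah,\qquad t^{(2)}=\theta\,(1,\hat u,\hat v),$$

where

$$\hat u=-\frac{1-\delta}{(1-\mu)u},\qquad \hat v=\frac{\mu-\delta}{(1-\mu)v},\qquad \theta=\frac{1+\zeta(u\hat u+\mu v\hat v)}{1+\zeta(\hat u^2+\mu\hat v^2)}.$$

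Here $\hat u$ and $\hat v$ come from orthogonality to $h$ and $Ah$, and $\theta$ comes from $t^{(2)}\perp A^{-1}(t^{(2)}-h)$.

The next gradient is $t^{(2)}+SA^{-1}(t^{(2)}-h)$. Write it as $\theta\,(1,-u_+,-v_+)$. The algorithm is invariant under a simultaneous change of sign of $x_2$ and $x_3$, so it suffices to iterate the map $\Psi:(u,v)\mapsto(u_+,v_+)$.

All these expressions are smooth in $(u,v,\mu,\zeta)$ up to $\mu=\zeta=0$. There

$$\Psi(u,v)=\Big(\frac{1+s}u+su,\ \beta\Big(u+\frac1u\Big)\Big),$$

$$t^{(1)}=\Big(1,\,u,\,-\frac{1+u^2}v\Big),\qquad t^{(2)}=\Big(1,\,-\frac1u,\,0\Big).$$

This map has a fixed point with $u_*^2=(1+s)/(1-s)>1$ and $v_*=\beta(u_*+1/u_*)$. Its derivative at that point has eigenvalues $2s-1$ and $0$. Choose $\beta$ so that $\eta^2(1+u_*^2+v_*^2)=1+u_*^2$. At the fixed point we then have

$$\|t^{(1)}\|>\eta\|h\|>\|t^{(2)}\|. \tag{5.1}$$

Hence, in a suitable norm, there is a closed ball $\mathcal B$ about $(u_*,v_*)$ on which (5.1) holds and which $\Psi$ maps into its interior. By compactness, both properties persist for all small $\mu$ and $\zeta$. Fix such a $\mu$ with $\beta\sqrt\mu\le\sigma/2$. For all large $\kappa$ the problem lies in $\mathcal P(\kappa,\sigma)$, and $\theta\ge1-C_0\zeta\ge\frac12$ on $\mathcal B$, with $C_0$ independent of $\kappa$.

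Now fix such a $\kappa$ and return to the nonlinear problem. The first two LSQR iterates are homogeneous in $h$. They depend smoothly on $J^TJ$ and $h$ as long as $h$ and $J^TJh$ are independent. So the residuals and the next gradient differ from those computed above by $O(\|x\|\,\|h\|)$, uniformly for directions in $\mathcal B$. Both properties of $\mathcal B$ therefore hold for the true iteration in a sufficiently small neighbourhood $\Omega$ from Lemma 1.

The map $x\mapsto h(x)$ is a local diffeomorphism. The points of $\Omega$ at which $h$ is a positive multiple of some $(1,u,v)$ with $(u,v)\in\operatorname{int}\mathcal B$ thus form a nonempty open set. From any of them the iterates converge to 0, with two LSQR iterations per step. At each step the first component of $h_k$ is multiplied by at least $1-C_0\zeta-o(1)$. As $\Phi_k$ is comparable with the square of this component, $N\ge1/(4C_0\zeta)=\mu\kappa^2/(4C_0)$. □

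On this problem a third LSQR iteration would give the exact Gauss-Newton step, and a convergence factor of at most $\sigma$.

### 5.2 Replacing LSQR by LSMR

The norms $\|t^{(j)}\|$ in LSQR need not decrease, and one might blame the stagnation on this. LSMR [9] minimises $\|My+h\|$ over $\mathcal K_j$, so its residuals do decrease. It is nevertheless subject to a loss of the same kind.

THEOREM 13. *Let LSMR replace LSQR in step 2, with sequence* (a). *If $\omega\ge3600$, some run on a problem in $\mathcal P(\kappa,\sigma)$ has $N\ge\omega/600$ and $W\ge\kappa\sqrt\omega/600$.*

PROOF. Take $\xi=\sqrt\omega$ in Example I, so that $\nu^2\ge\kappa/(\sigma\eta)$, and start from $h_0=A^{-1/2}h$. By the minimising properties of the two methods, the LSMR iterates and residuals are $A^{-1/2}y^{(j)}$ and $A^{-1/2}t^{(j)}$, where $y^{(j)}$ and $t^{(j)}$ are those of LSQR for $h$. The residual norms decrease strictly. So LSMR stops after exactly $\nu$ iterations if

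$$\theta^2\|v\|_{A^{-1}}^2=\eta^2\|h\|_{A^{-1}}^2. \tag{5.2}$$

Let $Q=e_1^TC(B+\delta I)^{-1}e_1$, which lies in $[1,2/\delta]$. The two squared norms in (5.2) are $Q+\gamma'^2/(1+\delta)$ and $Q+\gamma^2/(1+\delta)$. The left side of (5.2) is the larger at $\gamma=1$ and the smaller at $\gamma=2\kappa/\eta$. Fix an intermediate $\gamma$ for which (5.2) holds.

Let $y=y^{(\nu)}$, and define $w$ by (4.6). Then $\|A^{-1}w\|\le4\kappa/\eta$. Taking the inner product of (4.7) with $z$ and using (4.2) gives $\|y^-\|\ge11\nu^2$. Lemma 6 therefore applies to the vectors $A^{-1/2}y$ and $A^{-1/2}w$. Use the resulting $S$ in the function constructed in Lemma 5.

It remains to check that the step $A^{-1/2}y$ is accepted. Its predicted reduction is

$$\|y\|^2+2y^T(y^{(\nu+1)}-y).$$

This is at least $\|y\|^2$, because conjugate gradient increments have positive inner products with one another [13]. The actual reduction differs from it by at most $\sigma\|y\|^2$, so $\rho\ge\frac45$. As in Lemma 8, we obtain $h_k=\theta^kR^kh_0$ and $\nu_k=\nu$ for all $k$, and (4.4) gives the bounds. □

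We have not proved a matching upper bound for LSMR.

### 5.3 Concluding remarks

To illustrate the size of the effect, take $\sigma=0.1$, $\eta=\frac12$ and $\kappa=10^5$. The run in Lemma 8 needs more than 40,000 Jacobian evaluations to reduce $\Phi$ by a factor $e$. On the same problem, sequence (c) asymptotically needs fewer than one.

The logarithm in Theorem 11 is due to the form of the stopping test. If $\kappa$ is known, one can ignore the test and perform $\lceil\kappa\rceil$ LSQR iterations at each step, stopping earlier only at an exact solution. The proof of (3.4) then gives $W\le4\kappa$.

Our results are asymptotic and concern the worst case, and the dimensions of the examples in Section 4 grow with the parameters. They do not conflict with the good performance of sequence (a) reported in [17]. The lower bounds remain valid in any class with a larger $\sigma$, since the classes are nested. We have not proved upper bounds for $\sigma>\frac15$, where the damping need not vanish.
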